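\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbRn}{\mathbb{R}^n}
\newcommand{\bbRm}{\mathbb{R}^m}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\dimH}{\dim_{\mathrm{H}}}
\newcommand{\udim}{\overline{\dim}_{\mathrm{B}}\,}
\newcommand{\ldim}{\underline{\dim}_{\mathrm{B}}\,}
\DeclareMathOperator{\Id}{I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

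\title{Solution Sets of Full Rank Lipschitz Systems Can Have Codimension
  Arbitrarily Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine how large the solution set of $n \ge 2$ Lipschitz equations
  can be when all matrices in the Clarke Jacobian have full rank and the
  number of unknowns is unrestricted. The Hausdorff codimensions that occur
  locally are exactly the numbers in $(1, n]$. Thus any number of independent
  equations may remove barely more than one degree of freedom. More
  precisely, for $k \ge 2$, every codimension in $(1 + (n-1)/k, n]$ occurs
  with $\binom{n+k-1}{k}$ unknowns. Semi-smoothness restores the expected
  Hausdorff codimension $n$, but not the expected box dimension: given enough
  unknowns, the box codimension is arbitrarily close to one for some strongly
  semi-smooth systems of full rank that are smooth outside a single point.
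  Finally, we show that the parametric transversality theorem fails under
  Clarke's rank condition. For every $n \ge 3$ there is a Lipschitz system of
  $n$ equations in two unknowns, of full rank with respect to its parameters,
  that is solvable for all parameters in a cube.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Under-determined systems, Clarke
Jacobian, Newton differentiability, Hausdorff dimension, Transversality

\section{Introduction}
This paper concerns the size of the set $\cZ$ of all solutions of
\begin{equation*}
  G(x) = 0,
\end{equation*}
where $G:\bbRm \to \bbRn$ is locally Lipschitz and $m > n$. If $G$ is smooth
and its Jacobian has full rank, each equation removes one degree of freedom
and $\cZ$ is a manifold of dimension $m - n$. This count determines the cost
of enclosing $\cZ$ by boxes, as interval methods do~\cite{Kub11}. It is also
the reason why general position arguments work.

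Pinta~\cite{Pin25} recently extended the pseudo-inverse Newton method to
non-smooth under-determined systems. That work describes $\cZ$ as a manifold
of solutions, and it combines a full rank assumption with uniform, pointwise
and weak forms of Newton differentiability. We ask what remains of the count
$m - n$ at each of these levels of regularity.

The standard rank condition for a Lipschitz map requires every matrix in the
Clarke Jacobian to be surjective. For $m = n$ it gives a Lipschitz local
inverse~\cite{Cla76}, and for $m > n$ it gives an open mapping
theorem~\cite{Pou77}. If all these matrices are invertible on one common
$n$-dimensional subspace, then $\cZ$ is locally a Lipschitz graph of dimension
$m - n$ by Clarke's implicit function theorem~\cite[Section 7.1]{Cla83}.
However, Izmailov~\cite{Izm10} and Bartl and Fabian~\cite{BarFab21} showed
that such a subspace need not exist. Kondo~\cite{Kon18} proved that full rank
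Lipschitz maps between compact manifolds can be approximated by smooth
fibrations. For arbitrary Lipschitz maps, almost every level set has locally
finite $(m-n)$-dimensional measure, see~\cite[2.10.25]{Fed69}
and~\cite{AlbBiaCri13}. None of these results determines the size of one
prescribed level set under the rank condition alone.

There is a simple upper bound. The first equation confines $\cZ$ to a
Lipschitz hypersurface, and a second equation makes $\cZ$ porous in it, so the
dimension of $\cZ$ is locally less than $m - 1$. Our main result,
Theorem~\ref{thm:main}, shows that this bound is optimal, however many
equations there are. For $n, k \ge 2$ and
\begin{equation*}
  m \ge \binom{n+k-1}{k}, \qquad 1 + \frac{n-1}{k} < c \le n,
\end{equation*}
we construct a Lipschitz system whose Clarke Jacobians all lie in one compact
convex set of full rank matrices, and whose solution set has Hausdorff
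dimension $m - c$. Consequently, when $m$ is allowed to vary, the possible
local codimensions are exactly the numbers in $(1, n]$.

The construction has two further consequences. First, it separates the forms
of Newton differentiability. With a full rank differential whose
pseudo-inverses are bounded, the uniform form bounds the box dimension of
$\cZ$ by $m - n$, and the pointwise form bounds its Hausdorff dimension by
$m - n$. Theorem~\ref{thm:semismooth} shows that even strong semi-smoothness
allows a box codimension arbitrarily close to one when $m$ is large. Second,
general position fails. By Theorem~\ref{thm:parametric}, an over-determined
Lipschitz system in two unknowns can remain solvable for an open set of
parameters, although it has full rank with respect to them.

Our building blocks are sawtooth functions with cutoffs, a standard device for
laminates~\cite{Mul99}, and a self-similar iteration~\cite{Hut81}. Two
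combinatorial phenomena guided the construction, although we use no result
about them. One is K\v{r}\'{\i}\v{z}'s example~\cite{Kri87}, in which a
topological obstruction fails to bound density. The other is the existence of
long sequences of triples that increase in at least two
coordinates~\cite{Loh15,GowLon21}. The exponent $3/2$ known from such
sequences reappears in our smallest case.

\subsection{Notation, Definitions and Basic Properties}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_\infty$
for the maximum norm, and $\bbB_r[x]$ for a closed ball. We set
$Q = [-1,1]^m$ and $t_+ = \max\{t, 0\}$. If $H \in \bbR^{n \times m}$ has rank
$n$, then $H^+ = H^T(HH^T)^{-1}$, and $H^+H$ is an orthogonal projection of
rank $n$. The Clarke Jacobian $\partial^C G(x)$ is the convex hull of all
limits of Jacobians $\nabla G(x^j)$ along sequences $x^j \to x$ of points of
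differentiability.

\begin{definition}[Regular Systems]
  A locally Lipschitz map $G:\bbRm \to \bbRn$ is {\em regular\/} if every
  $H \in \partial^C G(x)$ has rank $n$ for every $x \in \cZ = G^{-1}(0)$. It is
  {\em uniformly regular\/} if there is a compact convex set $\cK$ of matrices
  of rank $n$ with $\partial^C G(x) \subseteq \cK$ for all $x \in \bbRm$.
\end{definition}

The Clarke Jacobian is upper semicontinuous and obeys a mean value
theorem~\cite[Propositions 2.6.2 and 2.6.5]{Cla83}. Hence, for every zero
$\xbar$ of a regular map and every sufficiently small open ball $U$ around
$\xbar$, there is a compact convex set $\cK$ of matrices of rank $n$ with
\begin{equation}\label{eq:mean value}
  G(x) - G(x') \in \{H(x - x')~|~H \in \cK\} \qquad \text{for all } x, x' \in U.
\end{equation}
For a uniformly regular map this holds with $U = \bbRm$.

\begin{definition}[Box Dimension]
  For a bounded set $X$, let $\mathcal{N}_\delta(X)$ be the least number of
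  axis-parallel cubes of side $\delta$ that cover $X$. The lower and upper
  limits of $\log \mathcal{N}_\delta(X)/\log(1/\delta)$ as
  $\delta \downarrow 0$ are the {\em lower\/} and {\em upper box dimensions},
  $\ldim X$ and $\udim X$.
\end{definition}

We denote the Hausdorff dimension by $\dimH$ and use the following standard
facts~\cite{Mat95}. For bounded sets, $\dimH X \le \ldim X \le \udim X$.
Lipschitz maps increase none of these dimensions. The Hausdorff dimension of a
countable union, and the upper box dimension of a finite union, is the
supremum over its members. For Borel sets,
$\dimH(X \times Y) \ge \dimH X + \dimH Y$, with equality if $Y$ is a ball.

\section{Newton Differentiability and Dimension}
This section collects the bounds against which our examples are measured. The
arguments are of a standard kind. We begin with the notions of
differentiability used in~\cite{Pin25}.

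\begin{definition}[Newton Differentiability]
  Let $\cH G$ assign a non-empty set of $n \times m$ matrices to every
  $x \in \bbRm$, and for $x \ne z$ put
  \begin{equation*}
    e(x, z) = \sup_{H \in \cH G(x)} \frac{\|G(x) - G(z) - H(x - z)\|}{\|x - z\|}.
  \end{equation*}
  The map $G$ is {\em pointwise Newton differentiable\/} at $z$ if
  $e(x, z) \to 0$ as $x \to z$. It is {\em uniformly Newton differentiable\/}
  on a set $X$ if this convergence is uniform in $z \in X$. The {\em weak\/}
  versions only require $e(x, z)$ to remain bounded.
\end{definition}A locally Lipschitz map that is directionally differentiable at $z$ is
{\em semi-smooth\/} at $z$ if it is Newton differentiable there with
$\cH G = \partial^C G$. It is {\em strongly semi-smooth\/} if, in addition,
$e(x, z) = O(\|x - z\|)$, see~\cite{QiSun93}.

\begin{proposition}[Dimension under Newton Differentiability]\label{prop:newton}
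  Let $X \subseteq \cZ$ be bounded. Suppose that every $H \in \cH G(x)$ with
  $x \in X$ has rank $n$ and satisfies $\|H^+\| \le \Omega$.
  \begin{enumerate}
  \item If $G$ is pointwise Newton differentiable at every point of $X$, then
    $\dimH X \le m - n$.
  \item If $G$ is uniformly Newton differentiable on $X$, then
    $\udim X \le m - n$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  For $x \in X$ choose $H_x \in \cH G(x)$ and put $\Pi_x = H_x^+ H_x$. Let $X_j$
  consist of the $z \in X$ for which $e(x, z) \le 1/(4\Omega)$ whenever
  $0 < \|x - z\| \le 1/j$. In the first case $X = \bigcup_j X_j$, and in the
  second case $X = X_j$ for some $j$.

  The orthogonal projections of rank $n$ form a compact set. We can therefore
  split $X_j$ into finitely many pieces of diameter at most $1/j$, on each of
  which $\|\Pi_x - \Pi\| \le 1/4$ for one such projection $\Pi$. For $x, z$ in
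  the same piece we have $\|\Pi_x(x - z)\| \le \|x - z\|/4$, and thus
  $\|\Pi(x - z)\| \le \|x - z\|/2$. Hence $\Id - \Pi$ is a bi-Lipschitz map
  from the piece into a space of dimension $m - n$. Both statements follow.
\end{proof}

\subsection{Lipschitz Systems}
Without Newton differentiability we rely on the following version of the open
mapping theorem~\cite{Pou77}.

\begin{lemma}\label{lem:open}
  Let $\xbar$ be a zero of a regular map $G$, and let $U$ and $\cK$ be as
  in~\eqref{eq:mean value}. There are $\varepsilon > 0$ and a Lipschitz map
  $\Xi:\bbRn \to \bbRm$, with $\Xi(0) = 0$, that have the following properties.
  \begin{enumerate}
  \item For all $y \in \bbRn$ and $H \in \cK$,
    $\langle y, H\Xi(y) \rangle \ge \|y\|^2$.
  \item If $\|x - \xbar\| \le \varepsilon$ and $\|v\| \le \varepsilon$, there is
    $y$ with $\|y\| \le \|G(x) - v\|$, $x + \Xi(y) \in U$ and
    $G(x + \Xi(y)) = v$.
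  \end{enumerate}
\end{lemma}
\begin{proof}
  For a unit vector $y$, the compact convex set $\{H^T y~|~H \in \cK\}$ does
  not contain $0$. So there is $\xi$ with $\langle y, H\xi \rangle > 1$ for all
  $H \in \cK$. This condition is open in $y$ and convex in $\xi$, and a
  partition of unity gives a smooth choice $\xi(y)$ on the unit sphere. Its
  positively homogeneous extension $\Xi$ is Lipschitz and has the first
  property.

  Put $t = \|G(x) - v\|$. If $\varepsilon$ is small, then
  $x + \Xi(\bbB_t[0]) \subseteq U$. For $\|y\| = t$,
  \eqref{eq:mean value} gives
  \begin{equation*}
    \langle y, G(x + \Xi(y)) - v \rangle \ge \langle y, G(x) - v \rangle + t^2 \ge 0.
  \end{equation*}
  By Brouwer's theorem, $y \mapsto G(x + \Xi(y)) - v$ has a zero in $\bbB_t[0]$.
\end{proof}

\begin{proposition}[Dimension under the Rank Condition]\label{prop:bounds}
  Let $n \ge 2$, let $G$ be regular, and let $V$ be a bounded open set that
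  meets $\cZ$. Then
  \begin{equation*}
    m - n \le \dimH(\cZ \cap V) \le \udim(\cZ \cap V) < m - 1.
  \end{equation*}
\end{proposition}
\begin{proof}
  Apply Lemma~\ref{lem:open} at $\xbar \in \cZ \cap V$, with $U \subseteq V$ and
  $v = 0$. The image of $(\cZ \cap V) \times \bbB_1[0]$ under the Lipschitz map
  $(z, y) \mapsto z - \Xi(y)$ contains a neighborhood of $\xbar$. Thus
  $\dimH(\cZ \cap V) + n \ge m$.

  For the last inequality it suffices, by compactness, to consider
  $X = \cZ \cap \bbB_\varepsilon[\xbar] \subseteq U$, where $\xbar$ is an
  arbitrary zero and $\varepsilon$ is as in the lemma. Below, $L \ge 1$ is a
  sufficiently large constant. Let $\pi$ be the orthogonal projection onto
  $\Xi(e_1)^\perp$, and let $S = \{x \in U~|~G_1(x) = 0\}$. For $x, x' \in S$
  write $x - x' = \pi(x - x') + \alpha\,\Xi(e_1)$. There is $H \in \cK$ with
  $\langle e_1, H(x - x') \rangle = 0$, so $|\alpha| \le \|H\|\|\pi(x - x')\|$.
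  Therefore
  \begin{equation}\label{eq:graph}
    \|x - x'\| \le L\|\pi(x - x')\| \qquad \text{for all } x, x' \in S.
  \end{equation}

  Given $z \in X$ and $0 < t \le \varepsilon$, the lemma provides $x \in U$ with
  $G(x) = te_2$ and $\|x - z\| \le Lt$. Then $x \in S$ and
  $\dist(x, X) \ge t/L$, so $\dist(\pi x, \pi X) \ge t/L^2$
  by~\eqref{eq:graph}.

  Fix an odd integer $b > 4L^3\sqrt{m}$, and divide a cube in $\Xi(e_1)^\perp$
  of side $h \le \varepsilon$ into $b^{m-1}$ equal subcubes. One of them misses
  $\pi X$. Indeed, if the central subcube contains some $\pi z$ with $z \in X$,
  take $x$ as above with $t = h/(4L)$. Then $\pi x$ lies in the cube, and a
  subcube containing it has diameter less than $t/L^2$. Iterating the
  subdivision and using~\eqref{eq:graph}, we obtain
  $\udim X \le \log(b^{m-1} - 1)/\log b < m - 1$.
\end{proof}

\section{Under-determined Problems with Large Solution Sets}\label{sec:main}
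We now show that Proposition~\ref{prop:bounds} cannot be improved independently
of $m$. Throughout this section we fix integers
\begin{equation}\label{eq:data}
  n \ge 2, \qquad k \ge 2, \qquad M = n + k - 1, \qquad m \ge \binom{M}{k}.
\end{equation}

The idea is to guarantee full rank by keeping each column of the Jacobian in
its own convex cone. These cones will be so wide that a single line passes
through most of them. A steep term along that line hides oscillations in all
the corresponding variables at once. This lets us refine these variables by a
factor $N$ at a cost of only one factor $N$ in volume. After using $M$
different lines, every variable has been refined $k$ times, which leads to the
codimension $M/k$.

\begin{lemma}[Cones for the Columns]\label{lem:cones}
  There are open convex cones $C_1, \dots, C_m \subseteq \bbRn \setminus \{0\}$,
  vectors $w_1, \dots, w_M \in \bbRn$ and non-empty sets
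  $I_1, \dots, I_M \subseteq \{1, \dots, m\}$ such that
  \begin{enumerate}
  \item every $n \times m$ matrix whose $i$-th column lies in $C_i$ for all $i$
    has rank $n$,
  \item $w_j \in C_i \cup (-C_i)$ whenever $i \in I_j$,
  \item every $i$ belongs to exactly $k$ of the sets $I_j$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $w_j = (1, j, \dots, j^{n-1})$, so that any $n$ of these vectors are
  linearly independent. For each set $J \subseteq \{1, \dots, M\}$ with $n - 1$
  elements, choose $v_J \ne 0$ orthogonal to all $w_j$ with $j \in J$. For
  $j \notin J$ the number $\langle v_J, w_j \rangle$ is non-zero, and we denote
  its sign by $\sigma_{J,j}$. Let $W_J$ be the convex hull of the vectors
  $\sigma_{J,j} w_j$ with $j \notin J$. It does not contain $0$.

  We claim that for every $y \ne 0$ there are $J$ and $\tau \in \{-1, 1\}$ such
  that $\tau\langle y, \cdot \rangle$ is positive on $W_J$. Consider the set of
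  all $v$ such that, for every $j$, the number $\langle v, w_j \rangle$ is zero
  or has the same sign as $\langle y, w_j \rangle$. This is a polyhedral cone
  that contains $y$ and contains no line, so it has an extreme ray. On this ray
  $n - 1$ of the forms $\langle \cdot, w_j \rangle$ vanish, so it is generated by
  some $\tau v_J$. For $j \notin J$, the number $\langle y, w_j \rangle$ must
  then have the sign $\tau\sigma_{J,j}$. This proves the claim.

  By compactness of the unit sphere there is $\varepsilon > 0$ with
  \begin{equation*}
    \max_{J, \tau} \min_{w \in W_J} \tau\langle y, w \rangle \ge \varepsilon
    \qquad \text{whenever } \|y\| = 1.
  \end{equation*}
  We may also assume $\varepsilon \le \dist(0, W_J)$ for all $J$. Define the
  open convex cones
  \begin{equation*}
    C(J) = \{t(w + u)~|~t > 0,\ w \in W_J,\ \|u\| < \varepsilon\}.
  \end{equation*}
  For every $y \ne 0$ there is $J$ such that $\langle y, \cdot \rangle$ vanishes
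  nowhere on $C(J)$.

  There are $\binom{M}{k}$ sets $J$, so we can choose a surjection
  $i \mapsto J(i)$ from $\{1, \dots, m\}$ onto them. Put $C_i = C(J(i))$ and
  $I_j = \{i~|~j \notin J(i)\}$. A matrix $H$ with columns in these cones
  satisfies $H^T y \ne 0$ for all $y \ne 0$, which is the first property. The
  other two hold by construction.
\end{proof}

We fix such cones, choose $a_i \in C_i$, and let $A$ be the matrix with columns
$a_1, \dots, a_m$. The function
\begin{equation*}
  \mu_i(v) = \dist(v, \bbRn \setminus C_i)
\end{equation*}
measures how far $v$ lies inside $C_i$. It is $1$-Lipschitz and positively
homogeneous. Since $C_i$ is closed under addition, it also satisfies
\begin{equation}\label{eq:superadditive}
  \mu_i(v + v') \ge \mu_i(v) + \mu_i(v') \qquad \text{for } v, v' \in C_i \cup \{0\}.
\end{equation}
In particular, the sets $\{v~|~\mu_i(v) \ge \eta\}$ with $\eta > 0$ are closed
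and convex.

\begin{definition}[Patterns]
  A Lipschitz map $F:\bbRm \to \bbRn$ is {\em admissible\/} if there is
  $\eta > 0$ with $\mu_i(\partial_i F(x)) \ge \eta$ for all $i$ and almost all
  $x$.

  Let $P \ge 1$ be an integer, $D$ a diagonal matrix with positive diagonal,
  and $\lambda > 0$. A {\em pattern of type\/} $(P, D, \lambda)$ is an
  admissible map $F$, together with $P$ pairwise disjoint boxes
  $b + DQ \subseteq \inter Q$, such that
  \begin{align*}
    F(x) &= Ax &&\text{for } x \notin \inter Q, \\
    F(x) &= \lambda A D^{-1}(x - b) &&\text{on each of the boxes } b + DQ.
  \end{align*}
\end{definition}

Thus a pattern contains $P$ rescaled copies of the linear map that it replaces.
This allows us to insert one pattern into another.

\begin{lemma}[Insertion]\label{lem:insertion}
  Let $F$ and $F'$ be patterns of types $(P, D, \lambda)$ and
  $(P', D', \lambda')$. Replacing $F$ on each of its boxes $b + DQ$ by
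  $\lambda F'(D^{-1}(x - b))$ gives a pattern of type
  $(PP', DD', \lambda\lambda')$.
\end{lemma}
\begin{proof}
  The replacement adds to $F$ the Lipschitz maps
  $\lambda(F' - A)(D^{-1}(x - b))$, each of which vanishes outside the interior
  of its box. Inside a box, the $i$-th partial derivative of the new map is
  that of $F'$ multiplied by $\lambda/D_{ii} > 0$. So the new map is
  admissible. On the box $b + Db' + DD'Q$ it equals
  $\lambda\lambda' A (DD')^{-1}(x - b - Db')$.
\end{proof}

We need two kinds of patterns. Both use the $1$-periodic sawtooth function $s$
given by
\begin{equation*}
  s(t) = t \quad \text{on } [-\tfrac14, \tfrac14], \qquad
  s(t) = \tfrac12 - t \quad \text{on } [\tfrac14, \tfrac34].
\end{equation*}
It satisfies $|s| \le 1/4$, and $s' = \pm 1$ almost everywhere. The next lemma
is the key step. Its boxes are placed along a hyperplane, although all $n$
equations hold at their centers.

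\begin{lemma}[Refinement]\label{lem:refinement}
  Fix $j$ and let $I = I_j$. For an integer $N \ge 2$, let $D_j$ be the diagonal
  matrix whose $i$-th entry is $1/N$ for $i \in I$ and $1$ otherwise. There is
  $\rho_j > 0$, independent of $N$, such that for every $N \ge 2$ there is a
  pattern of type $(P_j, \rho_j D_j, \rho_j)$ with
  \begin{equation*}
    P_j \ge \left(\frac{N}{8m}\right)^{|I| - 1}.
  \end{equation*}
\end{lemma}
\begin{proof}
  All constants in this proof are independent of $N$. For $i \in I$ choose
  $\sigma_i \in \{-1, 1\}$ with $\sigma_i w_j \in C_i$. Since the cones are
  open, a sufficiently large positive multiple $w$ of $w_j$ satisfies
  $2\sigma_i w - a_i \in C_i$ for all $i \in I$. Choose $\eta > 0$ with
  \begin{equation*}
    \mu_i(a_i) \ge \eta \quad \text{for all } i, \qquad
    \mu_i(2\sigma_i w - a_i) \ge \eta \quad \text{for } i \in I.
  \end{equation*}
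  Define
  \begin{equation*}
    \ell(x) = N\sum_{i \in I} \sigma_i x_i, \qquad
    q(x) = \sum_{i \in I} \big( s(Nx_i)(a_i - \sigma_i w) - s(x_i)a_i \big).
  \end{equation*}
  There is a constant $B$ with $\|q\| \le B$. Choose $\Lambda > 0$ such that
  $\mu_i(\Lambda\sigma_i w) > B$ for all $i \in I$, and put
  \begin{gather*}
    \chi(t) = \min\{1, (m + 1 - |t|)_+\}, \qquad
    \psi(t) = \int_0^t \big(\chi(u) + \Lambda|\chi'(u)|\big)\,\mathrm{d}u, \\
    E(x) = \chi(\ell(x))\,q(x) + \psi(\ell(x))\,w.
  \end{gather*}
  The map $E$ is Lipschitz. As $\chi$ has compact support, $\psi$ is bounded,
  so $\|E\| \le B'$ for a constant $B'$.

  We first show that, almost everywhere,
  \begin{equation}\label{eq:margin}
    \mu_i(a_i + \partial_i E) \ge \eta \qquad \text{for all } i.
  \end{equation}
  For $i \notin I$ this is clear, because $\partial_i E = 0$. For $i \in I$,
  with $\chi$ and $\chi'$ evaluated at $\ell(x)$, we compute
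  \begin{align*}
    a_i + \partial_i E
    ={}& \big(1 - \chi s'(x_i)\big)a_i \\
    &+ N\chi\Big(s'(Nx_i)\,a_i + \big(1 - s'(Nx_i)\big)\sigma_i w\Big) \\
    &+ N\big(\Lambda|\chi'|\,\sigma_i w + \sigma_i\chi'\, q\big).
  \end{align*}
  In the first line, the coefficient of $a_i$ is at least $1 - \chi \ge 0$. In
  the second line, the vector in parentheses is $a_i$ or $2\sigma_i w - a_i$.
  The third line lies in $C_i \cup \{0\}$ by the choice of $\Lambda$.
  Hence~\eqref{eq:superadditive} gives
  $\mu_i(a_i + \partial_i E) \ge (1 - \chi)\eta + N\chi\eta \ge \eta$.

  Next we cut off $E$. Let $R = \max\{2, 4B'/\eta\}$ and
  \begin{equation*}
    \zeta(x) = \min\{1, (2 - 2\|x\|_\infty/R)_+\}, \qquad F(x) = Ax + \zeta(x)E(x).
  \end{equation*}
  Then
  \begin{equation*}
    \partial_i F = (1 - \zeta)a_i + \zeta(a_i + \partial_i E) + (\partial_i\zeta)E,
  \end{equation*}
  and~\eqref{eq:margin} gives $\mu_i(\partial_i F) \ge \eta - 2B'/R \ge \eta/2$.
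  So $F$ is admissible, and $F(x) = Ax$ for $\|x\|_\infty \ge R$.

  It remains to find the boxes. Let $(z_i)_{i \in I}$ be integers with
  \begin{equation}\label{eq:digits}
    |z_i| \le \frac{N - 1}{4}, \qquad \sum_{i \in I} \sigma_i z_i = 0.
  \end{equation}
  Put $b_i = z_i/N$ for $i \in I$ and $b_i = 0$ otherwise. The boxes
  $b + \frac14 D_j Q$ are pairwise disjoint and lie in $\frac14 Q$. For $x$ in
  such a box and $i \in I$, write $u_i = Nx_i - z_i \in [-\frac14, \frac14]$.
  Then $s(Nx_i) = u_i$ and $s(x_i) = x_i$. Moreover,
  $\ell(x) = \sum_{i \in I}\sigma_i u_i$ lies in $[-m, m]$, so
  $\chi(\ell(x)) = 1$ and $\psi(\ell(x)) = \ell(x)$. The terms of $E$ in the
  direction $w$ therefore cancel. Since $\zeta(x) = 1$, we obtain
  \begin{equation*}
    F(x) = \sum_{i \in I} u_i a_i + \sum_{i \notin I} x_i a_i = A D_j^{-1}(x - b).
  \end{equation*}

  Any choice of $|I| - 1$ of the integers $z_i$, each of modulus at most
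  $(N-1)/(4m)$, extends to a solution of~\eqref{eq:digits}. This gives at least
  $(N/(8m))^{|I| - 1}$ boxes. The map $x \mapsto F(Rx)/R$ is the required
  pattern, with $\rho_j = 1/(4R)$.
\end{proof}

Refinement makes the map steeper on its boxes. The second kind of pattern
reduces the slope again, at a cost in size that is only logarithmic.

\begin{lemma}[Flattening]\label{lem:flattening}
  There is $\kappa > 0$ such that for every $\delta \in (0, 1)$ there is a
  pattern of type $(1, \rho\Id, \delta\rho)$, where
  $1/\rho = 4 + 4\kappa^{-1}\log(1/\delta)$.
\end{lemma}
\begin{proof}
  Let $\eta = \min_i \mu_i(a_i)$ and $\kappa = \eta/\sum_i\|a_i\|$. Define
  \begin{gather*}
    \varphi(x) = \min\big\{1, \delta\exp\big(\kappa(\|x\|_\infty - 1)_+\big)\big\}, \\
    F(x) = Ax - (1 - \varphi(x))\sum_{l=1}^m s(x_l)a_l.
  \end{gather*}
  The map $F$ is Lipschitz, and almost everywhere
  \begin{equation*}
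    \partial_i F = \big(1 - (1 - \varphi)s'(x_i)\big)a_i
    + (\partial_i\varphi)\sum_{l=1}^m s(x_l)a_l.
  \end{equation*}
  In the first term, the coefficient of $a_i$ is at least $\varphi$. The second
  term has norm at most $\eta\varphi/4$, because
  $|\partial_i\varphi| \le \kappa\varphi$. Thus
  $\mu_i(\partial_i F) \ge 3\eta\delta/4$, and $F$ is admissible. We have
  $F(x) = \delta Ax$ on $\frac14 Q$, and $F(x) = Ax$ for
  $\|x\|_\infty \ge R = 1 + \kappa^{-1}\log(1/\delta)$. So
  $x \mapsto F(Rx)/R$ is a pattern of the stated type.
\end{proof}

\begin{proposition}[A Self-similar Pattern]\label{prop:pattern}
  Let $0 < d < m - M/k$. There is a $\mathcal{C}^\infty$ pattern $F$ of type
  $(P, r\Id, r)$, with $0 < r < 1$ and $Pr^d = 1$, such that $F - A$ has
  compact support in $\inter Q$.
\end{proposition}
\begin{proof}
  For a common $N$, insert the $M$ patterns of Lemma~\ref{lem:refinement} into
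  one another, and then insert the pattern of Lemma~\ref{lem:flattening} with
  $\delta = N^{-k}$. The third property in Lemma~\ref{lem:cones} gives
  \begin{equation*}
    D_1 \cdots D_M = N^{-k}\Id, \qquad \sum_{j=1}^M (|I_j| - 1) = mk - M.
  \end{equation*}
  By Lemma~\ref{lem:insertion}, we obtain a pattern $\tilde F$ of type
  $(P, \tilde r\Id, \tilde r)$ with
  \begin{equation*}
    P \ge \left(\frac{N}{8m}\right)^{mk - M}, \qquad
    \tilde r = \frac{\rho_1 \cdots \rho_M\, N^{-k}}{4 + 4\kappa^{-1}k\log N}.
  \end{equation*}
  Since $kd < mk - M$, we can fix $N$ so large that $P(\tilde r/4)^d \ge 1$.
  Put $r = P^{-1/d}$, so that $r \le \tilde r/4$.

  The admissible map $x \mapsto \tilde F(2x)/2$ equals $Ax$ outside
  $\frac12 Q$, and it equals $A(x - b)$ on $P$ disjoint cubes
  $b + (\tilde r/2)Q$. Let $F$ be its convolution with a smooth even
  probability density supported in $(\tilde r/4)Q$. This convolution preserves
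  affine maps. It also preserves admissibility, because the sets
  $\{\mu_i \ge \eta\}$ are closed and convex. Hence $F(x) = Ax$ outside
  $\frac34 Q$, and $F(x) = A(x - b)$ on the cubes $b + rQ$.
\end{proof}

\begin{theorem}[Solution Sets of Small Codimension]\label{thm:main}
  Let $n, k \ge 2$ and $m \ge \binom{n+k-1}{k}$ be integers, and let
  \begin{equation}\label{eq:range}
    1 + \frac{n-1}{k} < c \le n.
  \end{equation}
  There is a uniformly regular Lipschitz map $G:\bbRm \to \bbRn$ whose solution
  set satisfies
  \begin{equation*}
    \dimH \cZ = \dimH(\cZ \cap \inter Q) = m - c.
  \end{equation*}
  The map $G$ agrees with a linear map outside $Q$, and it is
  $\mathcal{C}^\infty$ outside a self-similar Cantor set contained in $\cZ$.
\end{theorem}
\begin{proof}
  Put $d = m - c$. Since $m > n$ and $c > M/k$, we have $0 < d < m - M/k$. Let
  $F$ be given by Proposition~\ref{prop:pattern}. There are compact convex sets
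  $K_i \subseteq C_i$ with $\partial_i F(x) \in K_i$ for all $x$. Let $\cK$ be
  the set of matrices whose $i$-th column lies in $K_i$ for all $i$. This set
  is compact and convex, and it contains $A$. By Lemma~\ref{lem:cones}, all its
  elements have rank $n$.

  Let $F_1 = F$, and obtain $F_{l+1}$ by inserting $F$ into $F_l$. Then $F_l$ is
  a pattern of type $(P^l, r^l\Id, r^l)$, and we call its boxes the cubes of
  level $l$. Each $F_l$ is smooth, because $F - A$ has compact support in
  $\inter Q$. The inserted maps $r^l F(r^{-l}(x - b))$ have the same Jacobians
  as $F$, so
  \begin{equation}\label{eq:common set}
    \nabla F_l(x) \in \cK \qquad \text{for all } x \text{ and } l.
  \end{equation}
  Moreover, $\sup\|F_{l+1} - F_l\| \le r^l\sup\|F - A\|$, so the maps $F_l$
  converge uniformly to a Lipschitz map $G$.

  By~\eqref{eq:common set}, the difference quotients
  $(F_l(x + te_i) - F_l(x))/t$ lie in $K_i$, and the same follows for $G$.
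  Hence $\nabla G(x) \in \cK$ at every point of differentiability, and
  $\partial^C G(x) \subseteq \cK$ everywhere. Thus $G$ is uniformly regular.

  Let $\Gamma$ be the set of points that lie in a cube of every level. It is
  the attractor of the $P$ similarities $x \mapsto b + rx$, which map $Q$ onto
  disjoint subsets of $\inter Q$. For such an attractor,
  $\dimH\Gamma = \log P/\log(1/r) = d$, see~\cite{Hut81}. On the cubes of level
  $l$ we have $\|F_l\| \le \|A\|\sqrt{m}\,r^l$, so $\Gamma \subseteq \cZ$.

  Every point outside $\Gamma$ has a neighborhood on which $G$ equals some
  $F_l$. So $G$ is smooth there, and $\cZ \setminus \Gamma$ is a smooth manifold
  of dimension $m - n \le d$. It follows that both $\cZ$ and
  $\cZ \cap \inter Q$ have Hausdorff dimension $d$.
\end{proof}

\begin{corollary}[The Possible Codimensions]
  Let $n \ge 2$ and $c \in \bbR$. The following are equivalent.
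  \begin{enumerate}
  \item There are $m$, a regular map $G:\bbRm \to \bbRn$ and a bounded open set
    $V$ meeting $\cZ$ such that $\dimH(\cZ \cap V) = m - c$.
  \item $1 < c \le n$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Necessity is Proposition~\ref{prop:bounds}. For sufficiency, apply
  Theorem~\ref{thm:main} with $k$ large.
\end{proof}

A fixed ratio of unknowns to equations already suffices to make the codimension
a small fraction of $n$.

\begin{corollary}
  Let $m \ge 4n$ and $h = \lfloor\log_4(m/n)\rfloor$. There is a uniformly
  regular map $G:\bbRm \to \bbRn$ with $\dimH\cZ > m - 2\lceil n/h \rceil$.
\end{corollary}
\begin{proof}
  Divide the equations into $\lceil n/h \rceil$ groups of size at most $h$.
  Since $n4^h \le m$, we can give each group $4^h$ unknowns of its own. For a
  group of size one, take a non-zero linear function. For a group of size
  $\nu \ge 2$, use Theorem~\ref{thm:main} with $k = \nu$ and some $c < 2$. This
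  is possible because $\binom{2\nu - 1}{\nu} \le 4^h$. Let $G$ be the product
  of these maps, independent of the remaining unknowns. It is uniformly
  regular, and the product inequality for $\dimH$ gives the bound.
\end{proof}

\begin{remark}
  For two equations in $m \ge 3$ unknowns, Theorem~\ref{thm:main} gives every
  dimension in $[m - 2, m - 1 - 1/(m-1))$. In particular, two regular equations
  in $\bbR^3$ can define a set of any dimension in $[1, 3/2)$.
\end{remark}

\begin{remark}
  By~\eqref{eq:mean value}, the maps of Theorem~\ref{thm:main} are uniformly
  weakly Newton differentiable with $\cH G = \partial^C G$, and the
  pseudo-inverses of these matrices are bounded. So
  Proposition~\ref{prop:newton} fails for the weak notion when its constant is
  unrestricted.
\end{remark}

\section{Application: Semi-smooth and Parametric Systems}
For semi-smooth regular systems, Propositions~\ref{prop:newton}
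and~\ref{prop:bounds} give the expected Hausdorff dimension. The number of
boxes needed to enclose the solution set, however, is governed by the box
dimension. With one additional unknown, our construction makes the box
codimension as small as in the Lipschitz case.

\begin{theorem}[Box Dimension of Semi-smooth Systems]\label{thm:semismooth}
  Let $n, k, m$ and $c$ be as in Theorem~\ref{thm:main}. There is a uniformly
  regular map $\hat G:\bbR^{m+1} \to \bbRn$ that is $\mathcal{C}^\infty$ outside
  the origin and strongly semi-smooth everywhere, and whose solution set
  $\hat\cZ$ satisfies
  \begin{equation*}
    \dimH\hat\cZ = m + 1 - n, \qquad
    \ldim\big(\hat\cZ \cap [-1,1]^{m+1}\big) \ge m + 1 - c.
  \end{equation*}
\end{theorem}
\begin{proof}
  We keep the notation from the proof of Theorem~\ref{thm:main}. The maps
  $E_l = F_l - A$ are smooth, supported in $Q$, and bounded uniformly in $l$.
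  Let $\beta:\bbR \to [0,1]$ be smooth, with support in $(1, 2)$ and with
  $\beta = 1$ on $[5/4, 7/4]$. For $(x, t) \in \bbRm \times \bbR$ define
  \begin{equation*}
    \hat G(x, t) = Ax + \sum_{j \ge 1} \beta(2^j t)\,4^{-j}E_{j^2}(4^j x).
  \end{equation*}
  The $j$-th term is supported in $S_j = 4^{-j}Q \times (2^{-j}, 2^{1-j})$.
  These sets are disjoint and accumulate only at the origin, so $\hat G$ is
  smooth elsewhere. Since $\hat G(x, t) = Ax + O(t^2)$, it is also
  differentiable at the origin.

  On $S_j$, \eqref{eq:common set} gives
  \begin{equation*}
    \nabla_x\hat G = \big(1 - \beta(2^jt)\big)A + \beta(2^jt)\nabla F_{j^2}(4^jx) \in \cK,
    \qquad \partial_t\hat G = O(2^{-j}).
  \end{equation*}
  Outside the sets $S_j$ the Jacobian is $[A, 0]$. Hence all Jacobians lie in
  the set $\{[H, v]~|~H \in \cK,\ \|v\| \le L\}$ for some $L$, and $\hat G$ is
  Lipschitz and uniformly regular.

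  Strong semi-smoothness has to be checked only at the origin. The expression
  \begin{equation*}
    \hat G(x, t) - \nabla_x\hat G(x, t)\,x - t\,\partial_t\hat G(x, t)
  \end{equation*}
  vanishes outside the sets $S_j$. On $S_j$ each of its three terms is
  $O(4^{-j}) = O(t^2)$, as required. The set $\hat\cZ \setminus \{0\}$ is a
  non-empty smooth manifold of dimension $m + 1 - n$, which gives the Hausdorff
  dimension.

  If $b$ is the center of a cube of level $j^2$ and $2^jt \in [5/4, 7/4]$, then
  $\hat G(4^{-j}b, t) = 4^{-j}F_{j^2}(b) = 0$. Put $\delta_j = 4^{-j}r^{j^2}$.
  We have found $P^{j^2}$ segments in $\hat\cZ \cap [-1,1]^{m+1}$ that are
  parallel to the $t$-axis, have length $2^{-j-1}$, and are more than
  $2\delta_j$ apart in the maximum norm. Therefore
  \begin{equation*}
    \mathcal{N}_{\delta_j}\big(\hat\cZ \cap [-1,1]^{m+1}\big)
    \ge \frac{P^{j^2}2^{-j-1}}{\delta_j} = \delta_j^{-(d+1) + o(1)},
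  \end{equation*}
  where we used $P = r^{-d}$. Since $\log\delta_{j+1}/\log\delta_j \to 1$ and
  $\mathcal{N}_\delta$ is monotone in $\delta$, the lower box dimension is at
  least $d + 1 = m + 1 - c$.
\end{proof}

\subsection{General Position}
Consider a system $\Phi(u, p) = 0$ with unknown $u$ and parameter $p$. For
smooth $\Phi$, the parametric transversality theorem~\cite{GuiPol74} transfers
full rank from $\Phi$ to $\Phi(\cdot, p)$, at its zeros, for almost every $p$.
In particular, a system with more equations than unknowns is almost never
solvable. This conclusion survives in two non-smooth cases.

\begin{corollary}\label{cor:generic}
  Let $1 \le q < n$ and let $\Phi:\bbR^q \times \bbRm \to \bbRn$ be regular.
  Suppose that $q = 1$, or that $\Phi$ is semi-smooth at all its zeros. Then,
  for almost every $p$, the system $\Phi(u, p) = 0$ has no solution.
\end{corollary}
\begin{proof}
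  Every bounded part of $\Phi^{-1}(0)$ has Hausdorff dimension less than $m$.
  For $q = 1$ this follows from Proposition~\ref{prop:bounds}. In the
  semi-smooth case it follows from Proposition~\ref{prop:newton}, where the
  bound $\Omega$ comes from compactness and the upper semicontinuity of
  $\partial^C\Phi$. The projection of $\Phi^{-1}(0)$ onto the parameter space
  is therefore a null set.
\end{proof}

For Lipschitz systems the conclusion fails with two unknowns, however large
the number of equations is.

\begin{theorem}[Failure of Parametric Transversality]\label{thm:parametric}
  Let $n \ge 3$ and $m \ge \binom{2n-1}{n}$. There are a uniformly regular map
  $G:\bbRm \to \bbRn$ and a Lipschitz map $f:\bbR^2 \to \bbRm$ such that
  \begin{equation*}
    \Phi(u, p) = G(p - f(u))
  \end{equation*}
  has the following properties. The map $\Phi$ is uniformly regular, and in
  every matrix of its Clarke Jacobian the block belonging to $p$ has rank $n$.
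  For every $p \in Q$, the system $\Phi(u, p) = 0$ has a solution
  $u \in \bbR^2$.
\end{theorem}
\begin{proof}
  Take $G$ from Theorem~\ref{thm:main} with $k = n$ and $2 - 1/n < c < 2$. For
  any Lipschitz map $f$, the $p$-block of every Jacobian of $\Phi$ lies in
  $\cK$, and the $u$-block is bounded. This proves the statements on the rank.
  It remains to construct $f$ with $Q \subseteq f(\bbR^2) + \Gamma$.

  Fix a level $l$ and put $h = r^l$. Let $\mathcal{B}$ be the set of the
  $h^{c-m}$ centers of the cubes of level $l$, and let
  \begin{equation*}
    T = \big\lceil 4^m h^{-c}\,m\log(4/h) \big\rceil.
  \end{equation*}
  Since $c < 2$, we can choose $l$ so large that $h \le 1/2$ and
  $T \le (8h)^{-2}$.

  We claim that there are $t_1, \dots, t_T \in 2Q$ with
  \begin{equation}\label{eq:cover}
    Q \subseteq \bigcup_{\nu = 1}^T (t_\nu + \mathcal{B} + hQ).
  \end{equation}
  Choose a net of at most $(3/h)^m$ points in $Q$ such that every point of $Q$
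  is within $h/2$ of the net in the maximum norm. Choose the $t_\nu$
  independently and uniformly in $2Q$. The set
  $X = \mathcal{B} + (h/2)Q \subseteq Q$ has volume $h^c$, so a given point of
  $Q$ lies in $t_\nu + X$ with probability $4^{-m}h^c$. The probability that
  some point of the net lies in none of these translates is at most
  \begin{equation*}
    (3/h)^m\exp(-4^{-m}h^cT) \le (3/4)^m < 1.
  \end{equation*}
  So some choice of translates covers the net, and~\eqref{eq:cover} follows.

  By~\eqref{eq:cover}, every $p \in Q$ can be written as
  $t_{\nu_0} + b_0 + hp'$ with $b_0 \in \mathcal{B}$ and $p' \in Q$. Repeating
  this step gives
  \begin{equation}\label{eq:expansion}
    p = \sum_{i \ge 0} h^i t_{\nu_i} + \sum_{i \ge 0} h^i b_i,
    \qquad b_i \in \mathcal{B}.
  \end{equation}
  The partial sums of the second series are the centers of nested cubes of
  levels $l, 2l, \dots$, so its sum lies in $\Gamma$.

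  Because $T \le (8h)^{-2}$, there are points $u_1, \dots, u_T \in [0,1]^2$ at
  mutual distances at least $8h$. For a sequence $\nu = (\nu_i)_{i \ge 0}$ in
  $\{1, \dots, T\}$, put
  \begin{equation*}
    u(\nu) = \sum_{i \ge 0} h^i u_{\nu_i}, \qquad t(\nu) = \sum_{i \ge 0} h^i t_{\nu_i}.
  \end{equation*}
  If $\nu$ and $\nu'$ first differ at the index $i$, then
  \begin{gather*}
    \|u(\nu) - u(\nu')\| \ge 8h^{i+1} - \frac{\sqrt{2}\,h^{i+1}}{1 - h} \ge 5h^{i+1}, \\
    \|t(\nu) - t(\nu')\| \le 8\sqrt{m}\,h^i.
  \end{gather*}
  Hence $u(\nu) \mapsto t(\nu)$ is well defined and Lipschitz. We extend it,
  one component at a time, to a Lipschitz map $f$ on $\bbR^2$. For the sequence
  $\nu$ in~\eqref{eq:expansion} we have $p - f(u(\nu)) \in \Gamma \subseteq \cZ$,
  so $u(\nu)$ solves the system.
\end{proof}

\begin{remark}
  The smallest instance of Theorem~\ref{thm:parametric} has three equations,
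  two unknowns and ten parameters. By Corollary~\ref{cor:generic}, the number
  of unknowns cannot be lowered.
\end{remark}

\section{Conclusions and Further Works}
For $n \ge 2$ Lipschitz equations, Clarke's rank condition forces the local
codimension of the solution set to exceed one. No better bound holds for all
numbers of unknowns, whatever $n$ is. The expected dimension $m - n$ therefore
depends on additional regularity. Under the rank assumptions of
Proposition~\ref{prop:newton}, pointwise Newton differentiability controls the
Hausdorff dimension but not the box dimension, while the uniform notion
of~\cite{Pin25} controls both.

We have not determined the infimum of the possible codimensions when both $m$
and $n$ are fixed. In particular, we do not know whether $m$ must tend to
infinity for the codimension to approach one, nor the supremum of the possible
dimensions for two equations in three unknowns. It would also be interesting
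to find the sharp bound in terms of the Lipschitz constant of $G$ and the bound
on the pseudo-inverses, which our construction does not keep fixed.

\begin{thebibliography}{99}

\bibitem{AlbBiaCri13}
G.~Alberti, S.~Bianchini, and G.~Crippa.
Structure of level sets and Sard-type properties of Lipschitz maps.
{\em Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)\/} 12 (2013), 863--902.

\bibitem{BarFab21}
D.~Bartl and M.~Fabian.
Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping
theorem easily?
{\em J. Math. Anal. Appl.\/} 497 (2021), 124858.

\bibitem{Cla76}
F.~H.~Clarke.
On the inverse function theorem.
{\em Pacific J. Math.\/} 64 (1976), 97--102.

\bibitem{Cla83}
F.~H.~Clarke.
{\em Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{Fed69}
H.~Federer.
{\em Geometric Measure Theory}. Springer, 1969.

\bibitem{GowLon21}
W.~T.~Gowers and J.~Long.
The length of an $s$-increasing sequence of $r$-tuples.
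{\em Combin. Probab. Comput.\/} 30 (2021), 686--721.

\bibitem{GuiPol74}
V.~Guillemin and A.~Pollack.
{\em Differential Topology}. Prentice-Hall, 1974.

\bibitem{Hut81}
J.~E.~Hutchinson.
Fractals and self similarity.
{\em Indiana Univ. Math. J.\/} 30 (1981), 713--747.

\bibitem{Izm10}
A.~F.~Izmailov.
On a problem of existence of a nondegeneracy subspace for a convex compact
family of epimorphisms (in Russian).
In: {\em Theoretical and Applied Problems of Nonlinear Analysis}.
Computing Center RAS, Moscow, 2010.

\bibitem{Kon18}
K.~Kondo.
Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere
theorem for Lipschitz functions. arXiv:1811.04340, 2018.

\bibitem{Kri87}
I.~K\v{r}\'{\i}\v{z}.
Large independent sets in shift-invariant graphs.
{\em Graphs Combin.\/} 3 (1987), 145--158.

\bibitem{Kub11}
B.~J.~Kubica.
Interval methods for solving underdetermined nonlinear systems.
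{\em Reliable Computing\/} 15 (2011), 207--217.

\bibitem{Loh15}
P.-S.~Loh.
Directed paths: from Ramsey to Ruzsa and Szemer\'edi. arXiv:1505.07312, 2015.

\bibitem{Mat95}
P.~Mattila.
{\em Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem{Mul99}
S.~M\"uller.
Variational models for microstructure and phase transitions.
In: {\em Calculus of Variations and Geometric Evolution Problems}.
Lecture Notes in Math. 1713. Springer, 1999, 85--210.

\bibitem{Pin25}
T.~Pinta.
A Newton-type method for non-smooth under-determined systems of equations.
arXiv preprint, April 2025.

\bibitem{Pou77}
B.~H.~Pourciau.
Analysis and optimization of Lipschitz continuous mappings.
{\em J. Optim. Theory Appl.\/} 22 (1977), 311--351.

\bibitem{QiSun93}
L.~Qi and J.~Sun.
A nonsmooth version of Newton's method.
{\em Math. Program.\/} 58 (1993), 353--367.

\end{thebibliography}

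\end{document}
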